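# A sharp limit on the gain from retuning prediction-correction primal-dual algorithms for convex minimization problems with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Prediction-correction variants of the primal-dual hybrid gradient (PDHG) algorithm contain free parameters. We determine how much a change of these parameters can gain on one fixed problem. We treat a class of contractive schemes with constant parameters, and constraint matrices of full row rank with a nontrivial kernel. We count the iterations needed, from the worst starting point, to reduce the distance to the saddle points from $R$ to $\varepsilon$. The answer depends on a single matrix, the dual step matrix of the scheme. If two schemes have proportional dual step matrices, their counts agree on every convex problem with a saddle point, up to a factor $O(\log(R/\varepsilon))$ and a constant rescaling of $\varepsilon$. Otherwise each count is, in the same sense, at most the square of the other, and the exponent two is attained on a fixed differentiable objective. On that objective the worst-case squared residual has exact order $1/N$ for one scheme and is $O(1/N^2)$ for the other.

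**Keywords** Prediction-correction method · Convex minimization · Linear constraints · Lower bound

## 1 Introduction

This paper concerns the problem

$$\min\{f(x)\mid Ax=b\},\tag{1}$$

where $f$ is closed, proper and convex, and $A\in\mathbb R^{m\times n}$ has rank $m<n$. The Lagrangian is $\mathcal L(x,y)=f(x)-y^T(Ax-b)$. Its set of saddle points $\Omega^*=X^*\times Y^*$ is assumed nonempty.

The PDHG step [16] with parameters $r,s>0$ is

$$\tilde x^k=\arg\min_x\Big\{\mathcal L(x,y^k)+\frac r2\|x-x^k\|^2\Big\},\qquad \tilde y^k=y^k-\frac1s(A\tilde x^k-b).\tag{2}$$

Iterating it need not give convergence [7]. The usual remedies are extrapolation [3] and a correction step [8]. Ma, Bi and Gao [13] found a correction, called PC-PDHG, that works for $rs>\|A\|^2/4$. Chang et al. [4] reach the same range for monotone inclusions. Alipour, Eslahchi and Hajarian [1] added parameters $\alpha,\beta,w_1,w_2$ to the correction of [13]. Their convergence conditions force $w_1=-w_2$ and, unless $w_2=2$, also $\alpha w_1=0$. We write $w=w_2$ and take $|w|\le1$, which covers their experiments.

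> **The NPC-PDHG method of [1].**
>
> **Input:** $r,s>0$, $|w|\le 1$ and $\beta$ such that $\gamma=1-w+\beta w$ satisfies
> $$\frac{1-w^2}{4rs}\|A\|^2<\gamma<2-\frac{1+3w^2}{4rs}\|A\|^2.\tag{3}$$
> **Prediction:** step (2).
>
> **Correction:**
> $$\begin{aligned}x^{k+1}&=\tilde x^k-\frac{1+w}{2r}A^T(y^k-\tilde y^k),\\ y^{k+1}&=y^k-\frac{1-w}{s}\Big(A\big(x^{k+1}+\tfrac12(\tilde x^k-x^k)\big)-b\Big)-\beta w(y^k-\tilde y^k).\end{aligned}$$

The choice $w=0$ is PC-PDHG. With $v=(x,y)$, every choice has the guarantee $\|v^N-v^{N+1}\|^2=O(1/N)$, and the experiments in [1] show that tuning saves iterations. We ask how large this saving can be.

Let $d(v)=\operatorname{dist}(v,\Omega^*)$. For a scheme $\mathcal M$, a fixed problem and $0<\varepsilon\le R/2$, put

$$N_{\mathcal M}(R,\varepsilon)=\sup_{d(v^0)\le R}\ \min\{k\mid d(v^k)\le\varepsilon\}\in[1,\infty].$$

Section 2 defines a class of admissible schemes containing NPC-PDHG, and attaches a dual step matrix $D$ to each. For two such schemes we consider the inequality

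$$N_{\mathcal M}(R,\varepsilon)\le C\log(R/\varepsilon)\,N_{\mathcal M'}(R,\varepsilon/C)^{\,p},\tag{4}$$

with $C$ independent of $f,b,R,\varepsilon$. We prove the following dichotomy.

- If $D'$ is a multiple of $D$, then (4) holds with $p=1$.
- Otherwise (4) holds with $p=2$, and one fixed differentiable objective rules out every $p<2$.

For NPC-PDHG, $D$ is a multiple of $I-\chi AA^T$, where

$$\chi=\frac{1-w^2}{4rs\gamma}.\tag{5}$$

So the first case always applies when $AA^T=I$. When $A$ has two distinct singular values and $0<|w|<1$, an arbitrarily small change of $\beta$ gives a quadratic speed-up on one problem and a quadratic slow-down on another. Three variables and two constraints suffice.

The closest earlier results bound one method over a class of problems. Davis and Yin [5] show in infinite dimension that the $o(1/N)$ residual rate of Douglas–Rachford splitting is optimal. Under an error bound with condition number $\mathsf k$, Lu and Yang [12] prove an $O(\mathsf k^2\log(1/\varepsilon))$ bound for the method of [3] and show that it is tight. Restarts remove this square for linear programs [2]. Our bound with $p=2$ is a variant of these error-bound arguments. Giselsson and Boyd [6] select metrics under strong convexity and smoothness. Holding and Lestas [11] characterize the undamped orbits of smooth saddle point flows, and we build on two of their observations. To our knowledge, the bound with $p=1$, the fixed separating example and the resulting classification are new.

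Section 2 contains preliminaries. Section 3 proves (4), and Section 4 constructs the example. Section 5 applies the results to the test problems of [1], and Section 6 concludes.

## 2 Preliminaries

The saddle points are the zeros of the maximal monotone operator

$$T(v)=(\partial f(x)-A^Ty,\ Ax-b).$$

In the framework of [8], a scheme is a pair of invertible matrices $(Q,M)$ generating

$$e^k:=Q(v^k-\tilde v^k)\in T(\tilde v^k),\qquad v^{k+1}=v^k-M(v^k-\tilde v^k).$$

**Definition 1** A scheme is *admissible* if $H=QM^{-1}$ and $G=Q^T+Q-M^THM$ are symmetric positive definite, and

$$\|v\|_H^2=\tau^{-1}\|x\|^2+\|y+LAx\|_{D^{-1}}^2+(Ax)^TB(Ax)\tag{6}$$

for some $\tau>0$ and $m\times m$ matrices $D\succ0$, $L$ and $B=B^T$. We call $D$ the *dual step matrix*. It is the inverse of the lower right block of $H$.

Since $Q+Q^T\succ0$, the predictor exists and is unique. For NPC-PDHG,

$$Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix},\qquad M=\begin{pmatrix}I&\frac{1+w}{2r}A^T\\[2pt]-\frac{1-w}{2s}A&\gamma I-\frac{1-w^2}{2rs}AA^T\end{pmatrix}.$$

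Multiplication gives

$$H^{-1}=\begin{pmatrix}\frac1rI&-\frac{1-w}{2rs}A^T\\[2pt]-\frac{1-w}{2rs}A&\frac\gamma sI-\frac{w(1-w)}{2rs^2}AA^T\end{pmatrix},\qquad G=\begin{pmatrix}rI&\frac{1-w}2A^T\\[2pt]\frac{1-w}2A&(2-\gamma)sI-\frac{w(1+w)}{2r}AA^T\end{pmatrix}.$$

By Schur complements, both are positive definite under (3), and (6) holds with

$$\tau=\frac1r,\qquad L=\frac{1-w}{2s}I,\qquad B=0,\qquad D=\frac\gamma s(I-\chi AA^T).$$

For $rs>\|A\|^2$, two other methods tested in [1] are admissible, with $D$ a multiple of $I$:

- the customized proximal point algorithm [10], where $Q=\begin{pmatrix}rI&-A^T\\-A&sI\end{pmatrix}$ and $M$ is a scalar in $(0,2)$;
- the linearized augmented Lagrangian method [15], where $Q=\operatorname{diag}(rI-s^{-1}A^TA,\ sI)$ and $M=I$.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. In Sections 2 and 3 they depend only on bounds for the norms of $A,Q^{\pm1},H^{\pm1},G^{-1},D^{\pm1},L,B,\tau^{\pm1}$ for the schemes involved. For NPC-PDHG they therefore depend only on $\|A\|$ and the parameters. Primes refer to a second scheme $\mathcal M'$.

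The first lemma is standard [8,9]. Put $\hat G=Q^{-T}GQ^{-1}=Q^{-1}+Q^{-T}-H^{-1}\succ0$.

**Lemma 1** *For an admissible scheme and $v^*\in\Omega^*$, we have $(\tilde v^k-v^*)^Te^k\ge0$ and*

$$\|v^{k+1}-v^*\|_H^2=\|v^k-v^*\|_H^2-2(\tilde v^k-v^*)^Te^k-\|e^k\|_{\hat G}^2.\tag{7}$$

*Moreover, $\|e^k\|_{H^{-1}}=\|v^k-v^{k+1}\|_H$ is nonincreasing. In particular, $\|e^N\|^2\le Cd(v^0)^2/(N+1)$.*

*Proof* The sign follows from monotonicity. Identity (7) follows from $v^{k+1}=v^k-H^{-1}e^k$ and $v^k=\tilde v^k+Q^{-1}e^k$. For $h=e^k-e^{k+1}$, monotonicity gives $h^TH^{-1}e^k\ge h^TQ^{-1}h$. Hence

$$\|e^k\|_{H^{-1}}^2-\|e^{k+1}\|_{H^{-1}}^2=2h^TH^{-1}e^k-\|h\|^2_{H^{-1}}\ge\|h\|_{\hat G}^2.$$

Summing (7) gives the last claim. □

Any saddle point $(x^*,y^*)$ can be moved to the origin by replacing $f(x)$ with $f(x^*+x)-f(x^*)-(y^*)^TAx$ and $b$ with $0$. This only translates the iterates. We call the resulting problem *centered*. It satisfies $f\ge0=f(0)$, so the conjugate $f^*$ is also nonnegative.

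For a centered problem, write $e^k=(\xi^k-A^T\tilde y^k,A\tilde x^k)$ with $\xi^k\in\partial f(\tilde x^k)$, and put

$$q^k=y^k+LAx^k,\qquad \bar v^k=(x^k,q^k),\qquad \bar H=\operatorname{diag}(\tau^{-1}I,D^{-1}).$$

The next lemma shows that, up to errors of the size of the residual, only $\tau$ and $D$ matter.

**Lemma 2** *For a centered problem there are vectors $\hat y^k$ such that $\hat v^k=(\tilde x^k,\hat y^k)$ and $\hat e^k=(\xi^k-A^T\hat y^k,A\tilde x^k)\in T(\hat v^k)$ satisfy*

$$\bar v^{k+1}=\bar v^k-\bar H^{-1}\hat e^k,\qquad (\hat v^k)^T\hat e^k=(\tilde v^k)^Te^k=(\tilde x^k)^T\xi^k,$$

$$\|Ax^k\|+\|\bar v^k-v^k\|+\|\hat v^k-v^k\|+\|\hat e^k\|\le C\|e^k\|.$$

*Proof* By (6), $Hv=(\tau^{-1}x+A^T(L^TD^{-1}q+BAx),\ D^{-1}q)$ with $q=y+LAx$. Thus $H(v^k-v^{k+1})=e^k$ is the stated recursion, with

$$\hat y^k=\tilde y^k+L^TA\tilde x^k+BA(x^k-x^{k+1}).$$

In the inner products, the terms containing $A$ cancel. The estimate holds because $A\tilde x^k$, $v^k-\tilde v^k$ and $v^k-v^{k+1}$ are all $O(\|e^k\|)$. □

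## 3 Comparison analysis

We turn a slow orbit of $\mathcal M$ into a slow orbit of $\mathcal M'$. Holding and Lestas [11, Lemma 26] observed that an undamped orbit of a smooth saddle point flow remains an orbit when it is shrunk towards a saddle point. We need a quantitative nonsmooth version in which $x$ and $y$ are shrunk by different factors. For $\lambda,\mu\in(0,1]$, let

$$\Lambda=\operatorname{diag}(\lambda I_n,\mu I_m),\qquad \Lambda^\sharp=\operatorname{diag}(\mu I_n,\lambda I_m).$$

**Lemma 3** *If the problem is centered, $e\in T(v)$ and $e'\in T(v')$, then*

$$(v'-\Lambda v)^T(e'-\Lambda^\sharp e)\ge-v^Te.$$

*Proof* Let $\xi\in\partial f(x)$ and $\xi'\in\partial f(x')$ be the subgradients in $e$ and $e'$. The claim reads $(x'-\lambda x)^T(\xi'-\mu\xi)\ge-x^T\xi$. Since $f,f^*\ge0$, the Fenchel–Young inequality gives

$$\mu\,\xi^Tx'+\lambda\,x^T\xi'\le f(x')+f^*(\xi)+f(x)+f^*(\xi')=x^T\xi+(x')^T\xi'.$$

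Expand the product and use $\lambda\mu\,x^T\xi\ge0$. □

Let $d_H$ denote the distance to $\Omega^*$ in the $H$-norm.

**Lemma 4** *Let $N$ be an integer with $2\le N<N_{\mathcal M}(R,\varepsilon)$, and put $\delta=C_0\log(R/\varepsilon)/N$ with a sufficiently large constant $C_0$. After a suitable centering, $\mathcal M$ has an orbit with $\rho:=\|v^0\|_H=d_H(v^0)\in[c\varepsilon,CR]$ such that, for $0\le k\le N/2$,*

$$d_H(v^k)^2\ge(1-k\delta)\rho^2,\qquad \sum_{i<k}\big(2(\tilde v^i)^Te^i+\|e^i\|_{\hat G}^2\big)\le k\delta\rho^2.\tag{8}$$

*Proof* Take an orbit with $d(v^0)\le R$ and $d(v^k)>\varepsilon$ for $k\le N$. The numbers $\mathcal E_k=d_H(v^k)^2$ are nonincreasing by (7). As $R/\varepsilon\ge2$, a large $C_0$ ensures $\log(\mathcal E_0/\mathcal E_N)\le N\delta/2$.

Let $k_0$ minimize $\log\mathcal E_k+k\delta$ over $0\le k\le N$. Comparison with $k=0$ gives $k_0\le N/2$. Therefore $\mathcal E_{k_0+k}\ge \exp(-k\delta)\mathcal E_{k_0}$ for $k\le N/2$.

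Start the orbit at $v^{k_0}$ and center at the $H$-projection of this point onto $\Omega^*$. This gives the first inequality. By (7), the sum in the second equals $\rho^2-\|v^k\|_H^2\le\rho^2-d_H(v^k)^2$. □

**Lemma 5** *In the setting of Lemma 4, start an admissible scheme $\mathcal M'$ at $v'^0=\Lambda v^0$. Then*

$$\|e^k\|+\|e'^k\|\le C\sqrt\delta\,\rho\qquad\text{for all }k\ge0.\tag{9}$$

*Proof* By Lemma 1 it suffices to treat $k=0$, and we omit this index. Inequality (8) with $k=1$ gives $\tilde v^Te+\|e\|^2\le C\delta\rho^2$. We have $\tilde v'-\Lambda\tilde v=\Lambda Q^{-1}e-Q'^{-1}e'$, so Lemma 3 yields

$$-\tilde v^Te\le(\Lambda Q^{-1}e-Q'^{-1}e')^T(e'-\Lambda^\sharp e)\le-c\|e'\|^2+C\|e\|\|e'\|+C\|e\|^2.$$

Hence $\|e'\|^2\le C(\tilde v^Te+\|e\|^2)\le C\delta\rho^2$. □

**Theorem 1** *For any two admissible schemes, (4) holds with $p=2$.*

*Proof* If $N_{\mathcal M}(R,\varepsilon)\le2$, there is nothing to prove. Otherwise take $N$ and the orbit from Lemma 4. Let $\lambda=\mu$ be a constant so small that $v'^0=\lambda v^0$ has norm at most $R$. The $H$-projection of $\lambda v^0$ onto $\Omega^*$ is still $0$, so $d(v'^0)\ge c\rho$. By (9),

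$$d(v'^k)\ge c\rho-Ck\sqrt\delta\,\rho.$$

Since $\rho\ge c\varepsilon$, we obtain $N_{\mathcal M'}(R,\varepsilon/C)\ge c/\sqrt\delta$. Inserting the definition of $\delta$ bounds every $N$ allowed in Lemma 4, which proves (4). □

**Theorem 2** *If two admissible schemes satisfy $D'=\ell D$ for some $\ell>0$, then (4) holds with $p=1$.*

*Proof* Again take $N$ and the orbit from Lemma 4. Put $\theta=\sqrt{\ell\tau'/\tau}$. Choose constants $\lambda,\mu\in(0,1]$ with $\mu/\lambda=\sqrt{\ell\tau/\tau'}$, so small that $v'^0=\Lambda v^0$ has norm at most $R$. These choices give

$$\theta\,\bar H'\Lambda\bar H^{-1}=\Lambda^\sharp.\tag{10}$$

We first show that the new orbit follows the rescaled old one. Extend $\bar v^k$ and $\bar v'^k$ to real times by linear interpolation, and set

$$\Delta(t)=\bar v'(t)-\Lambda\bar v(\theta t).$$

Let $j=\lfloor t\rfloor$ and $i=\lfloor\theta t\rfloor$. By Lemma 2, (9) and (10), for almost every $t$,

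$$\bar H'\dot\Delta(t)=-(\hat e'^j-\Lambda^\sharp\hat e^i),\qquad \|\Delta(t)-(\hat v'^j-\Lambda\hat v^i)\|\le C\sqrt\delta\,\rho.$$

Lemma 3 and (9) now give

$$\frac12\frac{d}{dt}\|\Delta(t)\|_{\bar H'}^2\le(\tilde v^i)^Te^i+C\delta\rho^2.$$

Also $\|\Delta(0)\|\le C\sqrt\delta\,\rho$. Integrate up to an integer $j$ for which $k:=\lceil\theta j\rceil\le N/2$. By (8), $\|\Delta(j)\|^2\le C(j+1)\delta\rho^2$. Using (9) once more,

$$\|v'^j-\Lambda\bar v^k\|\le C\sqrt{(j+1)\delta}\,\rho.\tag{11}$$

Next we show that $\Lambda\bar v^k$ is far from all saddle points. Let $\pi^k$ be the $H$-projection of $v^k$ onto $\Omega^*$. Since $0\in\Omega^*$,

$$\|\pi^k\|_H^2\le\|v^k\|_H^2-d_H(v^k)^2\le k\delta\rho^2.$$

Every $v^*\in\Omega^*$ has $Ax^*=0$. By (6), the difference $\|v^k-v^*\|_H^2-\|\bar v^k-v^*\|_{\bar H}^2$ is then independent of $v^*$. So $\pi^k$ is the $\bar H$-projection of $\bar v^k$. Because $\Omega^*$ is a product of convex sets and $\bar H$ is block diagonal, $\pi^k$ is also the $\bar H$-projection of $\pi^k+\Lambda(\bar v^k-\pi^k)$. Consequently,

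$$d(\Lambda\bar v^k)\ge c\|\bar v^k-\pi^k\|-\|\pi^k\|\ge c\|v^k\|_H-C\|\pi^k\|\ge c\rho-C\sqrt{k\delta}\,\rho.$$

With (11), this gives $d(v'^j)\ge c\rho-C\sqrt{(j+1)\delta}\,\rho$.

If $j+1\le c/\delta$ with $c$ small, then $k\le N/2$ and $d(v'^j)>\varepsilon/C$. Thus $N_{\mathcal M'}(R,\varepsilon/C)+1\ge c/\delta$, and (4) follows. □

**Remark 1** The logarithm in (4) cannot be removed. Take $f=0$, $b=0$ and $AA^T=I$. PC-PDHG with $rs=1/2$ reaches a saddle point in one iteration. With $rs=1$ it maps $(Ax,y)$ to $\big(\tfrac12(Ax+y/r),-Ax/(2s)\big)$. This linear map is invertible, so at least $c\log(R/\varepsilon)$ iterations are needed.

## 4 A fixed problem with a quadratic gap

Let $2\le m<n$ and $b=0$. Fix an admissible scheme $\mathcal M$ and a nonzero $a\in\mathbb R^m$. In this section, constants may also depend on $n$, $A$ and $a$.

A linear saddle point flow oscillates without damping when an eigenvector of its skew part, with nonzero eigenvalue, lies in the kernel of its symmetric part [11, Theorem 18]. This alignment depends on the metric. We build a function that has it for $\mathcal M$ at infinitely many scales $\rho_j$, with frequencies $\omega_j\to0$. The scheme $\mathcal M$ then damps at rate $\omega_j^2$, while a misaligned scheme damps at rate $\omega_j$.

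### 4.1 The objective function

Let $\omega_0=1$ and $0<\omega_{j+1}\le\omega_j/2$. Put $\rho_1=1$ and $\rho_{j+1}=\omega_j\rho_j$ for $j\ge1$. Define

$$\psi(t)=t+\sum_{j\ge1}\min\{\rho_j,t/\omega_j\},\qquad t\ge0.$$

This function is continuous, concave and strictly increasing. It satisfies $\psi(0)=0$, $\psi(t)/t\to\infty$ as $t\downarrow0$, and

$$\psi(t)\le2t/\omega_j+2\rho_{j+1},\qquad \psi(\rho_{j+1})\ge\rho_j.\tag{12}$$

Let $\phi$ be the odd function with $\phi(t)=\min\{1,\max\{0,t-1\}\}$ for $t\ge0$. Put $\sigma(t)=\int_0^t(1-|\phi|)$, so that $|\sigma|\le3/2$ and $\sigma(t)=t$ on $[-1,1]$. On $\mathbb R^2$ define

$$\Psi_0(p_1,\zeta_1)=\sigma(p_1)\sigma(\zeta_1)+2\int_0^{\zeta_1}\phi-2\int_0^{p_1}\phi.$$

Its derivative in $\zeta_1$ is $\sigma(p_1)(1-|\phi(\zeta_1)|)+2\phi(\zeta_1)$, which is nondecreasing in $\zeta_1$. So $\Psi_0$ is convex in $\zeta_1$, and likewise concave in $p_1$. Both facts remain true if the two coefficients $2$ are replaced by $3/2$.

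Fix $\kappa\in(0,1]$, to be chosen in Lemma 9. For $g=(p,\zeta)\in\mathbb R^{n-m}\times\mathbb R^m$ put

$$\Psi(p,\zeta)=\frac{\zeta_1^2-p_1^2}2+\sum_{j\ge1}\rho_j\rho_{j+1}\Psi_0\Big(\frac{p_1}{\rho_{j+1}},\frac{\zeta_1}{\rho_{j+1}}\Big)+\kappa\sum_{i\ge2}\int_0^{|\zeta_i|}\psi-\kappa\sum_{i\ge2}\int_0^{|p_i|}\psi.$$

Since $\Psi_0(0)=0$, $\nabla\Psi_0$ is bounded and $\sum\rho_j<\infty$, the function $\Psi$ is continuously differentiable. It is strongly concave in $p$ and convex in $\zeta$. Write $K=(-\nabla_p\Psi,\nabla_\zeta\Psi)$. The function

$$F(u,\zeta)=\max_p\{u^Tp+\Psi(p,\zeta)\}$$

is finite and convex, and the maximizer is unique and locally bounded. By Danskin's theorem, $F$ is differentiable, with

$$(p,\eta)=\nabla F(u,\zeta)\iff(u,\eta)=K(p,\zeta).\tag{13}$$

Choose a matrix $U$ whose columns form a basis of $\ker A$ and satisfy $U^TU=\tau I$. Choose an $m\times m$ matrix $Z$ with $Z^TDZ=I$ and first column parallel to $a$. Our objective is

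$$f(x)=F(\tau^{-1}U^Tx,\ Z^{-1}Ax).\tag{14}$$

The saddle point conditions read $p=0$ and $\zeta=0$. Since $K(0)=0$, we have $\Omega^*=\{0\}$, and the problem is centered.

For $g\in\mathbb R^{n-m}\times\mathbb R^m$, let $g_\circ$ consist of the first coordinates of the two blocks, and let $g_\perp$ consist of the rest. Let $\Pi$ be the plane $\{g_\perp=0\}$. Define the invertible matrix $S$ by

$$(Sg)_\circ=(-\zeta_1,p_1),\qquad (Sg)_\perp=\kappa g_\perp.$$

Differentiating $\Psi$ gives

$$K(g)=(g_\circ,\kappa g_\perp)+\sum_{j\ge1}\rho_jK_0(g/\rho_{j+1}).\tag{15}$$

Here $K_0(g)_\circ=(-\partial_1\Psi_0,\partial_2\Psi_0)(g_\circ)$, and $K_0(g)_\perp$ is $\kappa$ times the coordinatewise projection of $g_\perp$ onto $[-1,1]$. Thus

$$K_0(g)=Sg\ \text{ if }\|g\|_\infty\le1,\qquad \|K_0(g)\|\le C\min\{1,\|g\|\}.\tag{16}$$

**Lemma 6** *If a matrix $Y$ satisfies $g^TYSg>0$ for all $g\ne0$, then for all sufficiently large $\Gamma$,*

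$$g^T(Y+\Gamma I)K(g)\ge c\|g\|\psi(\|g\|)\qquad\text{for all }g.\tag{17}$$

*Moreover, with constants independent of $\kappa$,*

$$\|K(g)_\circ\|\asymp\psi(\|g_\circ\|),\qquad \|K(g)_\perp\|\asymp\kappa\psi(\|g_\perp\|),\qquad g_\perp^TK(g)_\perp\ge c\|g_\perp\|\|K(g)_\perp\|.\tag{18}$$

*Proof* With coefficients $3/2$ in $\Psi_0$, the planar field would be monotone and would vanish at $0$. Hence

$$g^TK_0(g)\ge\tfrac12\big(p_1\phi(p_1)+\zeta_1\phi(\zeta_1)\big)+\kappa\sum_i|g_{\perp,i}|\min\{1,|g_{\perp,i}|\}\ge0.\tag{19}$$

We claim that $g^T(Y+\Gamma I)K_0(g)\ge c\|g\|\min\{1,\|g\|\}$ for large $\Gamma$. There are three regions.

- For $\|g\|\le1$, this follows from (16) and the hypothesis.
- For $\|g\|\ge2\sqrt n$, (19) gives $g^TK_0(g)\ge c\|g\|$, while $|g^TYK_0(g)|\le C\|g\|$.
- On the compact shell in between, $g^TK_0(g)$ vanishes only at points with $\|g\|_\infty\le1$. There $g^TYK_0(g)=g^TYSg>0$. So the expression is positive on the whole shell for large $\Gamma$.

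Apply the claim to $g/\rho_{j+1}$, multiply by $\rho_j\rho_{j+1}$ and sum. The first term of (15) contributes at least $\|g\|^2$ for large $\Gamma$. This proves (17).

The planar part of $K$ depends on neither $\kappa$ nor $g_\perp$. Its upper bound in (18) follows from (16). Its lower bound follows from (17) with $\kappa=1$, $Y=S^T$ and $g_\perp=0$. The coordinates of $K(g)_\perp$ are $\kappa\operatorname{sign}(g_{\perp,i})\psi(|g_{\perp,i}|)$. The other two estimates follow by considering the largest coordinate and using concavity of $\psi$. □

### 4.2 The iterations on this problem

Apply any admissible scheme $\mathcal M'$, possibly $\mathcal M$ itself, to (14). We omit primes on its iterates. Put

$$z^k=(\tau^{-1}U^Tx^k,\ Z^Tq^k),\qquad g^k=(U^T\xi^k,\ Z^{-1}A\tilde x^k),\qquad E=\operatorname{diag}\big(\tfrac{\tau'}\tau I,\ Z^TD'Z\big).$$

For $\mathcal M'=\mathcal M$ we have $E=I$. In general, $E\Pi=\Pi$ if and only if $D'a$ is parallel to $Da$.

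**Lemma 7** *There are a norm $|\cdot|_*$ on $\mathbb R^m$ and $\vartheta\in(0,1)$ such that, with $\nu_k=|Ax^k|_*$,*

$$z^{k+1}=z^k-Eg^k,\qquad (\tilde v^k)^Te^k=(g^k)^TK(g^k),\qquad \|z^k-K(g^k)\|\le C\|e^k\|,\tag{20}$$

$$\|v^k\|\asymp\|z^k\|+\nu_k,\qquad \|e^k\|\asymp\|g^k\|+\nu_k,\qquad \nu_{k+1}\le\vartheta\nu_k+C\|g^k\|.\tag{21}$$

*The norm and the constants are independent of $\kappa$.*

*Proof* The recursion for $z^k$ follows from Lemma 2. Write $g^k=(p^k,\zeta^k)$. By (13) and (14),

$$\xi^k=\tau^{-1}Up^k+A^TZ^{-T}\eta^k,\qquad K(g^k)=(\tau^{-1}U^T\tilde x^k,\ \eta^k)$$

for some $\eta^k$. This gives the inner product in (20). With $h^k=Z^{-T}\eta^k-\tilde y^k$ we have

$$e^k=(\tau^{-1}Up^k+A^Th^k,\ Z\zeta^k).$$

The first block is an orthogonal sum and $A^T$ is injective, so $\|e^k\|\asymp\|g^k\|+\|h^k\|$. Together with Lemma 2, this proves the rest of (20). The map $v\mapsto(z,Ax)$ is a linear isomorphism, which gives the first part of (21).

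Put $\bar A=(A,0)$, $Q_1=\bar AQ'^{-1}\bar A^T$ and $P_1=\bar AH'^{-1}\bar A^T\succ0$. Then

$$Ax^k=Q_1h^k+O(\|g^k\|),\qquad Ax^{k+1}=(Q_1-P_1)h^k+O(\|g^k\|).$$

Since $Q_1+Q_1^T-P_1=\bar A\hat G'\bar A^T\succ0$, the matrix $Q_1$ is invertible. For some $\vartheta<1$ and all $h$,

$$\|(Q_1-P_1)h\|_{P_1^{-1}}^2=\|Q_1h\|_{P_1^{-1}}^2-h^T(Q_1+Q_1^T-P_1)h\le\vartheta^2\|Q_1h\|_{P_1^{-1}}^2.$$

The remaining claims follow with $|\cdot|_*=\|\cdot\|_{P_1^{-1}}$. □

By Lemma 7, (18) and (12), for every $j\ge1$,

$$\|v^k\|\le C\big(\psi(\|g^k\|)+\|e^k\|\big)\le C\big(\|g^k\|/\omega_j+\rho_{j+1}+\|e^k\|\big).\tag{22}$$

We first treat misaligned schemes. As in hypocoercivity arguments [14], we add an auxiliary quadratic form to the natural energy.

**Lemma 8** *If $D'a$ is not parallel to $Da$, then every orbit of $\mathcal M'$ satisfies $\|e^N\|\le C\|v^0\|/(N+1)$. Moreover, for a constant $C_1$ and all $j\ge1$,*

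$$N_{\mathcal M'}(R,\varepsilon)\le C\omega_j^{-1}\log(R/\varepsilon)\qquad\text{if }C_1\rho_{j+1}\le\varepsilon\le R/2.$$

*Proof* Let $ES^{-1}z=\lambda z$ with a complex vector $z\ne0$. Then

$$(\operatorname{Re}\lambda)\,z^*E^{-1}z=\operatorname{Re}(z^*S^{-1}z)=\|z_\perp\|^2/\kappa.$$

Suppose $\operatorname{Re}\lambda\le0$. Then $z_\perp=0$, and $\lambda$ is nonzero and purely imaginary. The real and imaginary parts of $z$ therefore span $\Pi$, so $ES^{-1}\Pi=\Pi$. This gives $E\Pi=\Pi$, a contradiction.

Thus all eigenvalues have positive real part. Lyapunov's theorem provides $W\succ0$ with $z^TWES^{-1}z=\|z\|^2$ for real $z$. The matrix $Y=EW$ satisfies the hypothesis of Lemma 6. By (20) and (21),

$$\|z^{k+1}\|_W^2\le\|z^k\|_W^2-2(g^k)^TYK(g^k)+C\|e^k\|^2.$$

Put $V_k=\Gamma\|v^k\|_{H'}^2+\|z^k\|_W^2\asymp\|v^k\|^2$, with $\Gamma$ large. Then (7), (17) and (22) give

$$V_k-V_{k+1}\ge c\|g^k\|\psi(\|g^k\|)+\|e^k\|^2\ge c\big(\|g^k\|\|v^k\|+\|e^k\|^2\big).\tag{23}$$

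Hence $\sqrt{V_k}-\sqrt{V_{k+1}}\ge c\|g^k\|$, and $\sum_k\|g^k\|\le C\|v^0\|$. By (21), the same bound holds for $\sum_k\nu_k$ and $\sum_k\|e^k\|$. Monotonicity of the residual proves the first claim.

If $\|v^k\|\ge C_1\rho_{j+1}$ with $C_1$ large, then (22) gives $\|g^k\|\ge c\omega_j\|v^k\|$ or $\|e^k\|\ge c\|v^k\|$. In both cases (23) yields $V_{k+1}\le(1-c\omega_j)V_k$. This proves the second claim. □

For $\mathcal M$ itself, we show that an open set of orbits stays in a cone around the plane $\Pi$.

**Lemma 9** *Let $\kappa$ be sufficiently small. There is a nonempty open set $\mathcal U$, the intersection of a cone with a ball about $0$, with the following property. For all large $j$, every orbit of $\mathcal M$ with $v^0\in\mathcal U$ and $\|v^0\|\ge\rho_j$ satisfies*

$$\|v^k\|\ge c\rho_j,\qquad \|e^k\|\ge c\omega_j\rho_j\qquad\text{for }0\le k\le c\omega_j^{-2}.\tag{24}$$

*Proof* Now $z^{k+1}=z^k-g^k$. Define

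$$\mathcal U=\{v\mid \|z_\perp\|<\|z_\circ\|,\ \ |Ax|_*<\delta\|z\|,\ \ \|v\|_H<R_0\}.$$

We choose first $\delta$ and $\kappa$ small, and then $R_0$ small.

*Step 1: $\mathcal U$ is invariant.* In this step the constants are independent of $\delta$ and $\kappa$. Let $v^k\in\mathcal U$, and omit the index $k$. By Lemmas 1 and 7 and (18),

$$\|g\|\le CR_0,\qquad \kappa\psi(\|g\|)\le C\|K(g)\|\le C\|v\|\le C\|z\|.\tag{25}$$

Since $\psi(t)/t\to\infty$, a small $R_0$ ensures $\|g\|\le\delta^2\|z\|$. Then $\|z-K(g)\|\le C\delta\|z\|$, and

$$\nu_{k+1}\le(\vartheta\delta+C\delta^2)\|z\|<\delta(1-\delta^2)\|z\|\le\delta\|z^{k+1}\|.$$

The bound on $\|v\|_H$ persists by (7). If $\|z_\perp\|\le\|z_\circ\|/2$, the first condition also persists, because the step has length at most $\delta^2\|z\|$.

Otherwise $\|z_\circ\|$, $\|z_\perp\|$, $\|K(g)_\circ\|$ and $\|K(g)_\perp\|$ are all comparable to $\|z\|$. For small $\kappa$, (18) and concavity give

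$$\psi(\|g_\circ\|)\le C\kappa\,\psi(\|g_\perp\|)\le\psi(C\kappa\|g_\perp\|).$$

So $\|g_\circ\|\le C\kappa\|g_\perp\|$. By the last part of (18), the increment of $\|z_\circ\|^2-\|z_\perp\|^2$ is at least

$$2z_\perp^Tg_\perp-2z_\circ^Tg_\circ-\|g_\perp\|^2\ge(c-C\delta-C\kappa)\|z\|\|g_\perp\|\ge0.$$

Hence $v^{k+1}\in\mathcal U$. We now fix $\delta$, $\kappa$ and $R_0$.

*Step 2: each scale is crossed slowly.* On $\mathcal U$ we have $\|v\|_H\asymp\|z_\circ\|$. Let $c_1$ be a small constant, so that $\|z_\circ^0\|\ge c_1\rho_j$. Let $k_0$ be the first index with $\|z_\circ^{k_0}\|\le2c_1\rho_j$. If there is none, the first bound in (24) is immediate. One step changes $\|z_\circ\|$ by less than half, so $\|z_\circ^{k_0}\|\ge c_1\rho_j$.

For $k\ge k_0$, (7) and (25) give $\psi(\|g^k\|)\le Cc_1\rho_j\le\rho_j$. By (12) and (21),

$$\|g^k\|\le\rho_{j+1},\qquad \nu_k\le C\vartheta^{k-k_0}\rho_j+C\rho_{j+1}.$$

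By (16), the first $j$ terms of the series (15) are then linear, and their planar parts are orthogonal to $g_\circ^k$. The remaining terms of (15) have total norm $O(\rho_{j+1})$. Thus $(g_\circ^k)^TK(g^k)_\circ\le C\rho_{j+1}^2$. Using (20) and (21),

$$\|z_\circ^{k+1}\|^2\ge\|z_\circ^k\|^2-2(g_\circ^k)^Tz_\circ^k\ge\|z_\circ^k\|^2-C\rho_{j+1}^2-C\rho_{j+1}\nu_k.$$

Summing and using $\rho_{j+1}=\omega_j\rho_j$, we get

$$\|z_\circ^{k_0+k}\|^2\ge\big(c_1^2-Ck\omega_j^2-C\omega_j\big)\rho_j^2.$$

Since $\|v^k\|_H\ge\|v^{k_0+k}\|_H$, this proves the first bound in (24) for large $j$. The second follows from (22), because $\|g^k\|\le C\|e^k\|$ and $\rho_{j+1}=o(\rho_j)$. □

Put $\Theta(\varepsilon)=2^{\sqrt{2\log_2(1/\varepsilon)}}$. This grows faster than every power of $\log(1/\varepsilon)$.

**Theorem 3** *Let $\operatorname{rank}A=m$ with $2\le m<n$, let $b=0$, let $\mathcal M$ be admissible, and let $a\ne0$. There are a continuously differentiable convex function $f:\mathbb R^n\to\mathbb R$ with $\Omega^*=\{0\}$ and a nonempty open set $\mathcal U$ such that the following holds for every admissible $\mathcal M'$ with $D'a$ not parallel to $Da$. The constants may depend on $\mathcal M'$.*

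*(i) For all $N\ge1$, the quantity*

$$\sup_{v^0\ne0}\frac{\|v^N-v^{N+1}\|^2}{\|v^0\|^2}$$

*lies between $c/N$ and $C/N$ for $\mathcal M$, and is at most $C/N^2$ for $\mathcal M'$.*

*(ii) From each $v^0\in\mathcal U$ and for all sufficiently small $\varepsilon$, the scheme $\mathcal M$ needs at least $c\,\Theta(\varepsilon)^2$ iterations to reach $\|v^k\|\le\varepsilon$.*

*(iii) For every $R>0$, as $\varepsilon\to0$,*

$$N_{\mathcal M}(R,\varepsilon)=\Theta(\varepsilon)^{2+o(1)},\qquad N_{\mathcal M'}(R,\varepsilon)=\Theta(\varepsilon)^{1+o(1)}.$$

*Proof* Use (14) with $\omega_j=2^{-j}$ and $\kappa$ from Lemma 9. Then $\rho_j=2^{-j(j-1)/2}$.

The upper bounds in (i) are Lemmas 1 and 8. For the lower bound, take the least sufficiently large $j$ for which (24) covers $k=N$. Then $\omega_j^2\ge c/N$. Apply (24) to a point $v^0\in\mathcal U$ of norm $\rho_j$.

Now let $\rho_{j+1}<\varepsilon\le\rho_j$, so that $\Theta(\varepsilon)\asymp2^j$. For large $j$, Lemma 9 with index $j-1$ proves (ii). Lemma 8 with index $j+1$ gives

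$$N_{\mathcal M'}(R,\varepsilon)\le C\,\Theta(\varepsilon)\log(R/\varepsilon).$$

Since $\mathcal U$ contains points of arbitrarily small norm, these are two of the four bounds in (iii). Theorem 1 gives the other two, because $\Theta(C\varepsilon)\asymp\Theta(\varepsilon)\asymp\Theta(\varepsilon/C)$. □

**Corollary 1** *For two admissible schemes, (4) holds with $p=1$ if their dual step matrices are proportional. Otherwise it holds with $p=2$ and with no smaller exponent.*

*Proof* If $D^{-1}D'$ is not a multiple of $I$, then $m\ge2$ and some $a\neq0$ is not an eigenvector of it. Apply Theorem 3(iii). The positive statements are Theorems 1 and 2. □

**Remark 2** A different choice of frequencies gives a nearly $1/N$ residual from a fixed starting point. Given positive numbers $\iota_N\to0$, choose $\omega_j$ successively so small that $\iota_N\le\rho_j^2/j$ for all $N\ge1/\omega_j$. This is possible because $\rho_j$ involves only earlier frequencies. By (24) at $N=\lfloor c\omega_j^{-2}\rfloor$, every orbit of $\mathcal M$ starting in $\mathcal U$ has

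$$\limsup_{N\to\infty}\ \frac N{\iota_N}\|v^N-v^{N+1}\|^2=\infty.$$

By Lemma 8, the misaligned schemes still have rate $O(1/N^2)$.

## 5 Application to the test problems

### 5.1 Matrix completion

Here $A$ selects the observed entries, so $AA^T=I$. All NPC-PDHG schemes satisfying (3), including PC-PDHG, then have proportional dual step matrices. Theorem 2 applies with a constant that depends only on the two parameter sets, and not on the size, the rank or the sampling pattern. This is consistent with the nearly constant ratio of iteration counts in the larger tests of [1].

We measure distance to $\Omega^*$ because feasibility of $x^k$ alone cannot compare corrections. Indeed,

$$Ax^{k+1}-b=\Big(I-\frac{1+w}{2rs}AA^T\Big)(A\tilde x^k-b).$$

For $AA^T=I$ and $2rs=1+w$, the first iterate is exactly feasible for every objective.

### 5.2 Image inpainting

With a blur operator, $AA^T$ is in general not a multiple of $I$. In that case choose $a$ that is not an eigenvector of $AA^T$. The vectors $(I-\chi AA^T)a$ and $(I-\chi'AA^T)a$ are parallel only if $\chi=\chi'$. So for each NPC-PDHG scheme, Theorem 3 gives a single objective on which every NPC-PDHG scheme with another value of (5) is quadratically faster.

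The inpainting parameters of [1] give $\chi\approx0.541$ for NPC-PDHG and $\chi\approx0.446$ for PC-PDHG. For such a constraint matrix of full row rank, each of the two methods is therefore quadratically faster than the other on some convex objective. These objectives are specially constructed, and we do not claim a gap for the $l_1$ norm.

## 6 Conclusion

For admissible schemes and constraints of full row rank, the dual step matrix determines how much retuning can gain on a fixed problem. Up to a logarithmic factor and a constant change of accuracy, proportional matrices give equal worst-start iteration counts. Non-proportional matrices allow a quadratic gap in either direction, and never more. For NPC-PDHG, the only combination of parameters that matters in this sense is $\chi$. The analysis does not cover varying parameters, or the model $\min f(x)+g(-Ax)$ with a general function $g$.
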